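# Exact Prediction Limits for a Brownian Price at Any Spike Frequency

Claude

*Autonomous unpublished manuscript*

## Abstract

A Brownian price with constant volatility $\sigma$ is observed $n$ times per unit time. Independently of everything else, each tick is clean, up to negligible noise, with probability $p_n$. Otherwise it is displaced by a spike with a regular density $f$. With all parameters known, we find the order of the smallest mean squared prediction error for every sequence $p_n$, and its exact constant away from two boundaries. Spikes need not be rare or large.

The error is asymptotic to $\sigma^2/(np_n)$ when $p_n\gg n^{-1/3}$, and to $\sigma/\sqrt{nI}$ when $p_n\ll n^{-3/8}$, where $I$ is the Fisher information of $f$. In between it is asymptotic to

$$16\,\zeta(3)\,\frac{\sigma^4f(0)^2}{n^2p_n^4}.$$

In this middle regime clean ticks cannot be identified individually, yet they determine the forecast. The optimal filter converges to the normalized multiplicative stochastic heat equation. Seen from the true price, the rescaled posterior converges in law to the random measure with density proportional to $e^{B(x)-|x|/2}$, where $B$ is a two-sided Brownian motion.

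## 1 Introduction

High-frequency quotes mix the movement of an underlying price with short-lived dislocations. A forecaster can try to find the dislocated quotes and delete them, or can keep them and use whatever they say about the price. Chauhan & Xu put this choice at the center of their Jump Spike Pressure Index (JSPI). They write the observations as a latent component plus spikes, estimate the spike mask from a rolling median, and exponentially tilt a fixed forecast by the detected residuals. Their consistency theorem assumes that the contaminated fraction vanishes and that spikes are separated from ordinary fluctuations. They list both assumptions as limitations.

This paper asks how well any method can forecast once both assumptions are removed. For a Brownian price and independent spikes, the answer depends on the fraction $p_n$ of clean ticks.

| Regime | Clean fraction | Optimal squared error | Source of the information |
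|---|---|---|---|
| I | $p_n\gg n^{-1/3}$ | $\sigma^2/(np_n)$ | the latest clean tick |
| II | $n^{-3/8}\ll p_n\ll n^{-1/3}$ | $16\zeta(3)\sigma^4f(0)^2/(n^2p_n^4)$ | many clean ticks, none identifiable |
| III | $p_n\ll n^{-3/8}$ | $\sigma/\sqrt{nI}$ | the spikes themselves |

Detecting and deleting spikes is therefore optimal far beyond the sparse case. Aggregating their signed content is optimal when clean ticks are very scarce. Between these lies a regime with its own rate and a non-Gaussian limit, which we determine exactly. Theorem 1 gives the errors, Theorem 2 gives the limit of the calibrated forecast in regime II, and Theorem 3 shows that $n^{-1/3}$ is the threshold for identifying clean ticks.

Outliers in tick data are modeled by Christensen et al. (2014), and local order statistics of quotes are studied by Bibinger et al. (2024). Work on robust filtering treats heavy-tailed noise or a minority of corrupted observations (Masreliez & Martin, 1977; Schick & Mitter, 1994; Chen et al., 2022). For smooth noise, the asymptotic optimality of a Kalman filter fed with scores goes back to Goggin (1992). The value in regime III is thus the expected one, and our contribution there is its range of validity. Regime II resembles tracking in dense clutter, where approximate filters are standard (Bar-Shalom & Tse, 1975). To our knowledge, the two thresholds and the exact error between them are new.

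The limit of the filter in regime II is known in physics as the planted directed polymer. Kim & Lamacraft (2024) give numerical and scaling evidence that its error saturates and that its log-posterior is a rough wedge. Gerbino et al. (2026) also study this one-dimensional filter, and McCulloch & Nahum (2026) treat higher dimensions. Related tent shapes occur in the upper tail of the Kardar–Parisi–Zhang (KPZ) equation (Ganguly et al., 2023). We claim neither the polymer mapping nor priority for the shape of the profile. Theorem 4 gives a proof, independent of these works, of the stationary law and of convergence to it from every prior. This law turns out to be the change-point posterior of Ibragimov & Has'minskii (1981), whose mean squared error $16\zeta(3)$ was computed by Rubin & Song (1995).

The proof for regime II has three parts:

1. An explicit estimator that counts coincidences between ticks localizes the price at the optimal scale.
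2. At that scale, a chaos expansion identifies the limit of the filter over bounded times.
3. A change of measure turns the Brownian invariance of the KPZ equation into the stationary law of the filter.

A monotonicity argument then exchanges the high-frequency and long-time limits.

## 2 Problem Setup

### 2.1 Notation and Discretized Observation Model

For each $n$, the latent price and the observed ticks are

$$X_i=\sigma W_{i/n},\qquad Y_i=X_i+(1-Z_i)\varepsilon_i+Z_iA_i,\qquad i=1,2,\dots \tag{1}$$

Here $W$ is a standard Brownian motion, $X_0=0$, and $\sigma>0$ is fixed. The spike indicators $Z_i\in\{0,1\}$ satisfy $\mathbb P(Z_i=0)=p=p_n\in(0,1]$. The amplitudes $A_i$ have a fixed density $f$, and $\varepsilon_i$ is the noise on a clean tick. Each of these three sequences is i.i.d., and they are independent of each other and of $W$. This is a one-channel version of the spike decomposition of Chauhan & Xu.

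**Assumption 1 (Regular spike law).** The density $f$ is positive and Lipschitz, and has median zero. There is $s\in L^2(f)$ with $I=\int s^2f>0$ such that

$$f(\cdot-u)/f=1+us+o(u)\quad\text{in }L^2(f)\text{ as }u\to0.$$

The Gaussian, Laplace, logistic, Student and Cauchy laws all qualify. Since $f(0)>0$, spikes can be arbitrarily small.

**Assumption 2 (Accurate clean ticks).** We have $|\varepsilon_i|\le\tau_n$ with $\tau_n^2=o(r_n)$, where

$$r_n=\min\Big\{\frac1{\sqrt n},\ \frac1{np}+\frac1{n^2p^4}\Big\}.$$

### 2.2 Prediction Target

All parameters are known to the forecaster. The optimal prediction error is

$$R_n=\inf_{\widehat X}\ \mathbb E\big(X_{n+1}-\widehat X(Y_1,\dots,Y_n)\big)^2,$$

where the infimum runs over all measurable functions. It is therefore a lower bound for every predictor based on these ticks, with or without a calibration layer.

The three regimes and their length scales are

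$$\begin{aligned}
&\text{I:}&&np^3\to\infty, &&\ell_n=\sigma/\sqrt{np};\\
&\text{II:}&&np^3\to0,\ \ n^3p^8\to\infty, &&\ell_n=\sigma^2f(0)/(np^2);\\
&\text{III:}&&n^3p^8\to0, &&\ell_n=\big(\sigma^2/(nI)\big)^{1/4}.
\end{aligned}$$

The *boundary of I* is the case $np^3\to c\in(0,\infty)$, and the *boundary of III* is the case $n^3p^8\to c\in(0,\infty)$. On each boundary we keep the scale of the corresponding regime. In all five cases $\ell_n^2\asymp r_n$.

## 3 Proposed Method: Multiscale Coincidence Counting

This section describes an estimator with the optimal order of error. Dividing prices by $\sigma$ replaces $f(0)$ by $\sigma f(0)$ and $I$ by $\sigma^2I$, so here and in the proofs we take $\sigma=1$. Put

$$N=\lceil n\ell_n^2\rceil,\qquad \ell=\sqrt{N/n},\qquad \lambda=Np,\qquad \rho=N\ell.$$

During $N$ ticks the price moves by about $\ell$. About $\lambda$ of these ticks are clean, and about $\rho f(0)$ spikes land in each nearby cell of width $\ell$. Fix $i\in[n/2,2n]$.

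**Step 1: Pilot.** Let $\bar Y_i$ be a median of the last $\lceil\sqrt n\rceil$ ticks up to time $i$, clipped to $[-n,n]$. In regime III and on its boundary, return $\widetilde X_i=\bar Y_i$. Otherwise continue.

**Step 2: Centered counts.** For $b\ge1$ let $\mathcal N_b=\{i-bN+1,\dots,i-(b-1)N\}$. For $q\in\mathbb Z$ define

$$C_{b,q}=\#\{j\in\mathcal N_b:\ Y_j/\ell\in[q,q+1)\}-(1-p)\rho f(0).$$

**Step 3: Coincidence tests.** For a power of two $w\ge1$ and $a\in\mathbb Z$, put $T=\lceil w^{3/2}\rceil$ and

$$S^{(h)}_{w,a}=\sum_{b=(h-1)T+1}^{hT}\ \ \sum_{(a-2)w\le q<(a+2)w}C_{2b-1,q}\,C_{2b,q},\qquad h=1,\dots,21.$$

Accept the center $aw$ at scale $w$ if at least 11 of these 21 statistics exceed $\lambda^2T/100$.

**Step 4: Refinement.** Let $w_0$ be the smallest power of two with $w_0\ell\ge n^{-1/5}$, and set $z_{2w_0}=\bar Y_i/\ell$. For $w=w_0,w_0/2,\dots,1$, let $z_w$ be the smallest center accepted at scale $w$ within distance $7w$ of $z_{2w}$. If there is none, set $z_w=z_{2w}$. Return $\widetilde X_i=\ell z_1$.

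The procedure reads only the last $O(n^{3/5})$ ticks, and it never labels a tick as clean or spiked.

## 4 Theoretical Results

We describe the optimal error, the calibrated forecast, the recovery of the mask, and the limiting filter. Assumptions 1 and 2 are in force in Sections 4.1–4.3. All proofs are in Appendix A.

### 4.1 Optimal prediction error

**Theorem 1 (Three regimes).** *For every sequence $p_n\in(0,1]$ we have $R_n\asymp r_n$. Moreover,*

$$R_n\sim\begin{cases}\dfrac{\sigma^2}{np_n}&\text{in regime I},\\[2mm] 16\,\zeta(3)\,\dfrac{\sigma^4f(0)^2}{n^2p_n^4}&\text{in regime II},\\[2mm] \dfrac{\sigma}{\sqrt{nI}}&\text{in regime III},\end{cases}$$

*where $\zeta$ is the Riemann zeta function.*

For $p_n=n^{-a}$, the decay exponent of $R_n$ is $1-a$ up to $a=1/3$, then $2-4a$ up to $a=3/8$, and $1/2$ afterwards. The constants are attained by the posterior mean. The estimator of Section 3 attains the order.

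**Proposition 1 (Localization).** *In each regime and on each boundary, there is $C<\infty$ such that $\mathbb E(\widetilde X_i-X_i)^4\le C\ell_n^4$ for all large $n$ and all $i\in[n/2,2n]$.*

### 4.2 Limit of the calibrated forecast

Let $B$ be a two-sided standard Brownian motion with $B(0)=0$, and define

$$\Lambda(x)=e^{B(x)-|x|/2},\qquad \Pi(dx)=\frac{\Lambda(x)\,dx}{\int\Lambda}.$$

We write $\Rightarrow$ for convergence in law. The space of probability measures on $\mathbb R$ carries the weak topology.

**Theorem 2 (Posterior in regime II).** *Let $\mu_n$ be the conditional law of $X_n$ given $Y_1,\dots,Y_n$. In regime II,*

$$\mu_n(X_n+\ell_n\,\cdot\,)\ \Rightarrow\ \Pi.$$

*The same holds if a fixed linear drift and a fixed independent compound Poisson process are added to $\sigma W$.*

The limit is random, and it depends on neither $\sigma$ nor $f$. The calibrated probabilities of future price bands follow by convolving $\mu_n$ with the law of the price increment.

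### 4.3 Recovery of the spike mask

Let $e_n$ be the smallest value of $\mathbb P(\widehat Z_n\ne Z_n)$ over all rules based on past and future ticks. The rule that always answers "spike" has error $p_n$.

**Theorem 3 (Mask threshold).** *If $np_n^3\to\infty$, then $e_n/p_n\to0$, and this is achieved without future ticks. If $np_n^3\to0$, then $e_n/p_n\to1$.*

In regime II no rule is asymptotically better than declaring every tick a spike. The clean ticks nevertheless reduce the prediction error to $o(n^{-1/2})$.

### 4.4 The limiting filter

Let $\xi$ be a space-time white noise under a law $Q$. Let $K_{s,t}(y,x)$ solve

$$\partial_tK=\tfrac12\partial_x^2K+K\xi$$

from $\delta_y$ at time $s$, and write $K=K_{0,1}$.

For a prior $\nu$, define a hidden Markov chain $(x_k,\xi_k)$ with law $P^\nu$ as follows. Draw $x_0\sim\nu$. Given the past and $x_{k-1}=y$, draw the state $x_k$ and the noise $\xi_k$ of the $k$-th unit time strip from $K(y,x;\xi)\,dx\,Q(d\xi)$. Informally, one observes white noise plus a unit mass that moves along a Brownian path. The conditional law of $x_k$ given $\xi_1,\dots,\xi_k$ is

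$$\pi^\nu_k(dx)\ \propto\ \Big(\int\nu(dy)K_{0,k}(y,x)\Big)dx.$$

Write $\widehat\pi^\nu_k=\pi^\nu_k(x_k+\cdot)$. We use the superscript $y$ when $\nu=\delta_y$.

**Theorem 4 (Stationary law of the planted continuum polymer).** *The law of $\Pi$ is invariant for the Markov chain $(\widehat\pi_k)$. For every prior $\nu$, we have $\widehat\pi^\nu_k\Rightarrow\Pi$ under $P^\nu$ as $k\to\infty$. From a known starting point, the mean squared filtering error tends to $16\zeta(3)$.*

**Remark 1 (Exponential tilting).** In regime III, the limiting likelihood of a price path is $\exp(\int x\,dV-\frac12\int x^2dt)$, where $V$ accumulates the scores $s$ of the residuals (Section A.4). This supports the idea behind JSPI of tilting by a signed sum, with the score in place of the thresholded residual. In regime II that sum drops out of the limit, and the information lies in the fine local pattern of the ticks.

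## 5 Conclusion and Future Directions

For a Brownian price with independent spikes, optimal forecasting needs neither sparsity nor separation. Its accuracy is governed by two thresholds in the clean fraction, and the regime between them is exactly solvable.

The results are asymptotic, and we make no empirical claim. The exponents $1/3$ and $3/8$ are close, so very large samples would be needed to see regime II distinctly. We also assume constant volatility, known parameters and accurate clean ticks. The constants on the two boundaries, adaptation to unknown parameters, and spikes that arrive in blocks remain open.

## References

T. Alberts, C. Janjigian, F. Rassoul-Agha, and T. Seppäläinen. The Green's function of the parabolic Anderson model and the continuum directed polymer. arXiv:2208.11255, 2022.

T. Alberts, K. Khanin, and J. Quastel. The intermediate disorder regime for directed polymers in dimension 1+1. *Annals of Probability*, 42, 2014.

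Y. Bar-Shalom and E. Tse. Tracking in a cluttered environment with probabilistic data association. *Automatica*, 11, 1975.

L. Bertini and G. Giacomin. Stochastic Burgers and KPZ equations from particle systems. *Communications in Mathematical Physics*, 183, 1997.

M. Bibinger, N. Hautsch, and A. Ristig. Jump detection in high-frequency order prices. arXiv:2403.00819, 2024.

D. Blackwell and L. Dubins. Merging of opinions with increasing information. *Annals of Mathematical Statistics*, 33, 1962.

B. M. Brown and S. I. Resnick. Extreme values of independent stochastic processes. *Journal of Applied Probability*, 14, 1977.

F. Caravenna, R. Sun, and N. Zygouras. Polynomial chaos and scaling limits of disordered systems. *Journal of the European Mathematical Society*, 19, 2017.

J. Chauhan and F. Xu. A theoretical jump spike pressure framework for high-frequency prediction calibration. Preprint.

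S. Chen, F. Koehler, A. Moitra, and M. Yau. Kalman filtering with adversarial corruptions. *STOC*, 2022.

K. Christensen, R. Oomen, and M. Podolskij. Fact or friction: Jumps at ultra high frequency. *Journal of Financial Economics*, 114, 2014.

T. Funaki and J. Quastel. KPZ equation, its renormalization and invariant measures. arXiv:1407.7310, 2014.

S. Ganguly, M. Hegde, and L. Zhang. Brownian bridge limit of path measures in the upper tail of KPZ models. arXiv:2311.12009, 2023.

F. Gerbino, G. Giachetti, P. Le Doussal, and A. De Luca. Bayesian monitoring of a diffusive particle in one dimension. arXiv:2609.28655, 2026.

E. Goggin. Convergence of filters with applications to the Kalman–Bucy case. *IEEE Transactions on Information Theory*, 38, 1992.

I. A. Ibragimov and R. Z. Has'minskii. *Statistical Estimation: Asymptotic Theory*. Springer, 1981.

C. Janjigian, F. Rassoul-Agha, and T. Seppäläinen. Ergodicity and synchronization of the Kardar–Parisi–Zhang equation. arXiv:2211.06779, 2022.

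S. W. P. Kim and A. Lamacraft. The planted directed polymer: inferring a random walk from noisy images. arXiv:2404.07263, 2024.

C. Masreliez and R. D. Martin. Robust Bayesian estimation for the linear model and robustifying the Kalman filter. *IEEE Transactions on Automatic Control*, 22, 1977.

E. McCulloch and A. Nahum. Bayesian tracking of a diffusing target in two and three dimensions. arXiv:2609.00144, 2026.

G. Moreno Flores. On the (strict) positivity of solutions of the stochastic heat equation. *Annals of Probability*, 42, 2014.

H. Rubin and K.-S. Song. Exact computation of the asymptotic efficiency of maximum likelihood estimators of a discontinuous signal in a Gaussian white noise. *Annals of Statistics*, 23, 1995.

I. Schick and S. Mitter. Robust recursive estimation in the presence of heavy-tailed observation noise. *Annals of Statistics*, 22, 1994.

R. van Handel. Observability and nonlinear filtering. *Probability Theory and Related Fields*, 145, 2009.

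## A Detailed Theoretical Results

### A.1 Conventions and supporting facts

We take $\sigma=1$ and $n$ large. The constants $c,C>0$ do not depend on $n$ and may change from line to line. By passing to subsequences, we may assume that one of the five cases of Section 2.2 holds. In each case $\ell\asymp\ell_n$ and $\tau_n=o(\ell)$. In regimes II and III, $\ell\sim\ell_n$ and $N\to\infty$. Direct computation gives the following.

- In regime I and on its boundary, $1\le\lambda\le2$ and $\rho=O(1)$. In regime I, $\rho\to0$ and $\ell/p\to0$.
- In regime II, $\lambda\to\infty$, $Np^2/\ell\to f(0)$, $N\ell^2\to0$ and $p/\ell\to0$.
- In regime III and on its boundary, $N\ell^2I\to1$ and $Np^2/\ell=O(1)$. In regime III, $Np^2/\ell\to0$.

Whenever Steps 2–4 of Section 3 are used, we therefore have

$$\lambda\ge1,\qquad \rho\le C\lambda^2,\qquad N\le\sqrt n. \tag{2}$$

**Lemma 1 (Recentering spikes).** *On a fixed set of ticks in $(j,j+g]$, replace each spike value $X_i+A_i$ by $X_j+A_i$. Given the mask, the joint law of $(X,Y)$ changes by at most $Cg/\sqrt n$ in total variation.*

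*Proof.* By Assumption 1, the squared Hellinger distance between $f$ and $f(\cdot-u)$ is at most $Cu^2$ for all $u$. Given $X$, the squared total variation distance is therefore at most $C\sum_{j<i\le j+g}(X_i-X_j)^2$. Its mean is at most $Cg^2/n$. □

Let $g_t$ be the $N(0,t)$ density. We use four known results.

**(F1)** The kernel $K_{s,t}$ has a continuous, strictly positive version that depends only on the noise in $[s,t]$. It satisfies the Chapman–Kolmogorov equations and is covariant under shifts of the noise. For a probability measure $\nu$ and bounded $\varphi$,

$$\iint\nu(dy)K_{0,k}(y,x)\varphi(x)\,dx=\sum_{r\ge0}\ \int_{0<t_1<\dots<t_r<k}\int_{\mathbb R^r}\psi^\nu_r\ \prod_{j=1}^r\xi(dt_j,dz_j). \tag{3}$$

Here $\psi_0^\nu=\nu(g_k*\varphi)$ and

$$\psi^\nu_r(t,z)=(\nu*g_{t_1})(z_1)\Big[\prod_{j=2}^rg_{t_j-t_{j-1}}(z_j-z_{j-1})\Big](g_{k-t_r}*\varphi)(z_r).$$

See Alberts et al. (2022, Section 2).

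**(F2)** The law of $K(y,x)/g_1(x-y)$ does not depend on $(y,x)$. It has mean one and finite moments of all positive and negative orders (Alberts et al., 2022; Moreno Flores, 2014).

**(F3)** Let $B$ be independent of $\xi$, let $\theta\in\mathbb R$, and put $v(x)=\int e^{B(y)+\theta y}K(y,x)\,dy$. Then the process $v(x)/v(0)$ has the law of $e^{B(x)+\theta x}$ (Bertini & Giacomin, 1997; Funaki & Quastel, 2014; Janjigian et al., 2022).

**(F4)** $\mathbb E\big(\int x\,\Pi(dx)\big)^2=16\zeta(3)$ (Rubin & Song, 1995).

### A.2 Localization: proof of Proposition 1

**Step 1: The pilot.** For $\tau_n\le u\le1$, the noise $Y_j-X_j$ exceeds $u$ with probability at most $\frac12-cu$. The same bound holds for falling below $-u$. Apply Hoeffding's inequality to the median of the noise, and the Brownian maximal inequality to the price. Before clipping, the pilot then misses $X_i$ by more than $2u$ with probability at most

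$$6\exp(-cu^2\sqrt n). \tag{4}$$

After clipping, its error is at most $n+|X_i|$. Integrating (4) gives $\mathbb E(\bar Y_i-X_i)^4\le C/n$. This settles regime III and its boundary. From now on, (2) holds.

**Step 2: Coincidences of the price.** Write $x_j=X_j/\ell$ and $x_j'=x_j+\varepsilon_j/\ell$. Let $o_{b,q}$ be the fraction of $j\in\mathcal N_b$ with $x'_j\in[q,q+1)$. Put

$$O_b=\sum_{q\in\mathbb Z}o_{2b-1,q}\,o_{2b,q}\in[0,1].$$

At least half of the pairs $(j,j')\in\mathcal N_{2b}\times\mathcal N_{2b-1}$ have $N\le j'-j\le2N$. For such a pair, condition on the path up to $j$ and on $\varepsilon_j,\varepsilon_{j'}$. Then $x'_j$ and $x'_{j'}$ share a cell when a centered Gaussian variable with variance in $[1,2]$ falls in a given unit subinterval of $[-2,2]$. This has probability at least $1/20$. So the mean of $O_b$, given all earlier blocks, is at least $1/40$.

Let $\mathcal G_w$ be the event that both of the following hold:

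- $|x'_j-x_i|<w/2$ for each of the last $42TN$ ticks;
- in each of the 21 groups, the sum of the $O_b$ is at least $T/50$.

The Brownian maximal inequality and Azuma's inequality give $\mathbb P(\mathcal G_w^c)\le Ce^{-c\sqrt w}$.

**Step 3: Accuracy of a test.** Condition on $(X,\varepsilon)\in\mathcal G_w$, so that the ticks are independent. Fix $w\le w_0$ and $a$ with $|aw-x_i|\le13w$. Regard $C_b$ and $o_b$ as vectors indexed by the $4w$ cells of this test.

The conditional mean of $C_b$ is $\lambda o_b+d_b$. Since $f$ is Lipschitz, every entry of $d_b$ is at most $C\rho\ell w$ in absolute value. By (2) and $w\ell\le2n^{-1/5}$,

$$\frac{|d_b|^2}{\lambda^2}\le C\rho\ell^2w^3=CN(w\ell)^3\le Cn^{-1/10}.$$

The covariance matrix of $C_b$ is a sum of multinomial covariance matrices. It is therefore dominated by the diagonal matrix of expected counts, and hence by $C\lambda^2\,\mathrm{Id}$.

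The inner product of independent vectors with means $u,u'$ and covariances $\Sigma,\Sigma'$ has variance $\operatorname{tr}(\Sigma\Sigma')+u^\top\Sigma'u+u'^\top\Sigma u'$. Since $|o_b|\le1$, we obtain, conditionally and uniformly,

$$\mathbb E S^{(h)}_{w,a}=\lambda^2\Big(\sum_b o_{2b-1}\cdot o_{2b}+o(T)\Big),\qquad \operatorname{Var}S^{(h)}_{w,a}\le C\lambda^4Tw.$$

If $|aw-x_i|\le w$, all the $x'_j$ lie in the tested cells, so the sum over $b$ is at least $T/50$. If $|aw-x_i|>3w$, none do, and the sum is zero. In either case, Chebyshev's inequality shows that a vote is wrong with probability at most $Cw/T\le Cw^{-1/2}$. The 21 votes are conditionally independent, so the majority is wrong with probability at most $Cw^{-11/2}$.

Call the scale $w$ *correct* if, among the centers within $13w$ of $x_i$, those within $w$ are accepted and those beyond $3w$ are rejected. There are at most 27 such centers. Hence $w$ is incorrect with unconditional probability at most $Cw^{-5}$.

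**Step 4: Descent.** If $|z_{2w}-x_i|\le6w$ and $w$ is correct, then $|z_w-x_i|\le3w$. Suppose that $|z_{2w_0}-x_i|\le6w_0$. If every scale is correct, then $|z_1-x_i|\le3$. If $w$ is the largest incorrect scale, the remaining moves total at most $14w$, so $|z_1-x_i|\le20w$.

By (4), the supposition fails with probability at most $Ce^{-cn^{1/10}}$. Because the pilot is clipped, this event contributes $o(1)$ to the fourth moment. Summing over powers of two,

$$\mathbb E|z_1-x_i|^4\le3^4+C\sum_w(20w)^4w^{-5}+o(1)\le C.\qquad□$$

### A.3 Regime I and mask recovery

**Lower bound in regime I and on its boundary.** Let $G$ be the number of spikes since the last clean tick up to time $n$. Then $\mathbb P(G=g)=p(1-p)^g$ for $g<n$. Reveal the mask and $X_{n-G}$ to the forecaster, and fix $M$.

For $G=g\le M/p$, Lemma 1 lets us recenter the last $g$ spikes at $X_{n-g}$, at a cost of $o(1)$ in total variation. After that, $X_{n+1}-X_{n-g}$ is Gaussian with variance $(g+1)/n$ and is independent of the information. Truncating the loss at an arbitrarily large multiple of this variance shows that the conditional risk is at least $(1-o(1))(g+1)/n$, uniformly in $g\le M/p$.

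For a geometric $G$, the variable $p(G+1)$ has mean one and second moment at most two. Letting $M\to\infty$ gives $\liminf npR_n\ge1$.

**Upper bound in regime I.** Fix an integer $M$ and put $\widetilde X=\widetilde X_{n-MN}$. Predict by the latest of the last $MN$ ticks that lies within $3M\ell$ of $\widetilde X$. If there is none, predict by $\widetilde X$. This prediction equals $Y_{n-G}$ unless one of four events occurs:

- $|\widetilde X-X_{n-MN}|>M\ell$, which has probability at most $CM^{-4}$;
- the price moves by more than $M\ell$ during these ticks, with probability at most $4e^{-M/2}$;
- none of these ticks is clean, with probability at most $e^{-M}$;
- a spike lands within $3M\ell$ of $\widetilde X$, with probability at most $CM^2\rho=o(1)$.

The error is always at most $|X_{n+1}-\widetilde X|+3M\ell$, and the first term has $L^4$ norm at most $C\sqrt M\ell$. By Cauchy–Schwarz, the four events contribute at most $(C/M+o(1))\ell^2$ to the risk. Their complement contributes at most $1/(np)+\tau_n^2$. Letting $M\to\infty$ proves Theorem 1 in regime I. □

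**Proof of Theorem 3.** In regime I, declare tick $n$ clean when $|Y_n-\widetilde X_{n-1}|\le M\ell$. By Proposition 1, the error is at most $Cp/M^2+2M\ell\|f\|_\infty$. Since $\ell=o(p)$ and $M$ is arbitrary, $e_n/p\to0$.

Now let $np^3\to0$, and take any rule with error at most $p$. Put $d=\lceil n^{1/3}\rceil$. Let $\mathcal D$ consist of $X_{n-d}$, $X_{n+d}$ and all ticks other than $Y_n$. Let $E=E(\mathcal D)$ be the set of values of $Y_n$ within distance 1 of $X_{n-d}$ that the rule declares clean, and let $|E|$ be its Lebesgue measure.

Given $Z_n=1$, the rule errs with probability at most $p/(1-p)$. Since $f$ is bounded below on $[-2,2]$,

$$\mathbb E|E|\le Cp+2\,\mathbb P(|X_n-X_{n-d}|>1)=o(n^{-1/3}).$$

We have $dp\to0$ and $d/\sqrt n\to0$. By Lemma 1, replacing $Y_j$ by $X_{n-d}+A_j$ for $0<|j-n|<d$ changes the law of $(\mathcal D,X_n)$ by $o(1)$ in total variation. After this change, $X_n$ given $\mathcal D$ is Gaussian with variance $d/(2n)$, so its density is at most $Cn^{1/3}$. Therefore

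$$\mathbb P(X_n+\varepsilon_n\in E)\le o(1)+\mathbb E\min\{1,Cn^{1/3}|E|\}=o(1).$$

A clean tick lies within distance 1 of $X_{n-d}$ with probability $1-o(1)$. It is thus declared a spike with probability $1-o(1)$, and the error of the rule is at least $(1-o(1))p$. □

### A.4 The local limit of the filter

The argument follows the polynomial chaos method of Alberts et al. (2014) and Caravenna et al. (2017).

**Proposition 2.** *Fix an integer $k\ge1$ and put $m=kN$. In model (1), let $x_i=X_i/\ell$ start from $x_0\sim\nu_n$, where $\nu_n\to\nu$ weakly. Then the conditional law of $x_m$ given $Y_1,\dots,Y_m$ converges in law to:*

- *$\pi_k^\nu$ under $P^\nu$, in regime II;*
- *the conditional law of $x(k)$ given $(V_t)_{t\le k}$, in regime III. Here $x(\cdot)$ is a Brownian motion started from $\nu$, and $dV_t=x(t)\,dt+dW'_t$ with an independent Brownian motion $W'$.*

*Proof.* Under a reference law $Q_n$, let $Y_1,\dots,Y_m$ be i.i.d. with density $f$. For bounded measurable $\varphi$, let $U_n(\varphi)$ be the $Q_n$-density of the measure $\mathbb E[\varphi(x_m);\,(Y_1,\dots,Y_m)\in\cdot\,]$. The posterior is $U_n(\cdot)/U_n(1)$.

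**Step 1: Truncation.** Fix $H$. Modify the model by drawing $Y_i$ from $f$ whenever $|x_i|>H$, and call the resulting functional $U_n^H$. Coupling the two models gives

$$\mathbb E_{Q_n}|U_n(\varphi)-U_n^H(\varphi)|\le2\|\varphi\|_\infty\,\mathbb P\big(\max_{i\le m}|x_i|>H\big). \tag{5}$$

For a function $\psi$ on $[-H,H]$, extended by zero, put $\widetilde\psi(y)=\mathbb E\psi(y-\varepsilon_1/\ell)$. Define random signed measures $\eta_i=\eta_i'+\eta_i''$ on $[-H,H]$ by

$$\eta_i'(\psi)=(1-p)\int\psi(z)\Big(\frac{f(Y_i-\ell z)}{f(Y_i)}-1\Big)dz,\qquad \eta_i''(\psi)=p\Big(\frac{\widetilde\psi(Y_i/\ell)}{\ell f(Y_i)}-\int\psi\Big).$$

Under $Q_n$ they are centered and independent over $i$. By Assumption 1, with $C$ depending on $H$,

$$\mathbb E\,\eta'_i(\psi)^2\le C\ell^2\|\psi\|_2^2,\qquad \mathbb E\,\eta''_i(\psi)^2\le C\frac{p^2}{\ell}\|\psi\|_2^2. \tag{6}$$

Both bounds are at most $(C/N)\|\psi\|_2^2$.

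**Step 2: Expansion.** Given the path, write the law of each tick as $f(y)\,dy$ plus a signed remainder. Expand the product over ticks and integrate out the path. This gives

$$U_n^H(\varphi)=\sum_{r\ge0}\ \sum_{1\le i_1<\dots<i_r\le m}(\eta_{i_1}\otimes\dots\otimes\eta_{i_r})\Big(\psi_r^{\nu_n}\big(\tfrac{i_1}N,\dots,\tfrac{i_r}N,\cdot\big)\Big).$$

The terms are orthogonal, and with $t_0=0$,

$$\|\psi^{\nu_n}_r(t,\cdot)\|_2^2\le\|\varphi\|_\infty^2\prod_{j=1}^r(t_j-t_{j-1})^{-1/2}.$$

Use (6), and bound the sum over the time gaps by a Dirichlet integral. The part of order $r$ then has second moment at most

$$\|\varphi\|_\infty^2\,\frac{C^r(m/N)^{r/2}}{\Gamma(r/2+1)}. \tag{7}$$

The bounds (5)–(7) hold for every $m$, and they also hold on the boundary of III.

**Step 3: Linear statistics.** Let $\psi$ be continuous on $[0,k]\times[-H,H]$, and consider $\sum_{i\le m}\eta_i(\psi(i/N,\cdot))$.

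In regime II, the $\eta'$ part vanishes in $L^2$ because $N\ell^2\to0$. The $\eta''$ summands are bounded by $Cp/\ell\to0$. Their total variance tends to $\iint\psi^2$, since $Np^2/\ell\to f(0)$ and $\tau_n=o(\ell)$. By the Lindeberg theorem, the sum converges in law to $\xi(\psi)$.

In regime III, the $\eta''$ part vanishes by (6). Uniformly in $i$,

$$\eta_i'(\psi(i/N,\cdot))=\ell\,s(Y_i)\int z\,\psi(i/N,z)\,dz+o(\ell)\quad\text{in }L^2.$$

Since $N\ell^2I\to1$, the limit is $\int\big(\int z\psi(t,z)dz\big)dV_t$, with $V$ a standard Brownian motion.

In both regimes, linearity gives joint convergence for finitely many $\psi$.

**Step 4: Higher orders.** Let $\varphi$ be bounded and continuous. By (7), it suffices to treat finitely many orders $r$. By the calculation behind (7), the terms with some time gap $t_j-t_{j-1}$ below $2\delta$ have total second moment at most $C_r\sqrt\delta$. So multiply each kernel by a continuous cutoff that vanishes when some gap is below $\delta$ and equals one when all gaps exceed $2\delta$.

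The cut kernels converge uniformly to a continuous limit. By a partition of unity, this limit is uniformly approximated by finite sums of products $\prod_j\psi_j(t_j,z_j)$, whose factors are continuous and have disjoint, ordered time supports. For such a product, the multiple sum is a product of linear statistics, and Step 3 applies. The approximation errors are controlled in $L^2$ by (6) before the limit, and by the Itô isometry after it.

Hence $U_n^H(\varphi)\Rightarrow U^H(\varphi)$, where $U^H$ is the series (3) driven by the limiting noise of Step 3. In regime II this noise is $\xi$ restricted to $|z|\le H$. As $H\to\infty$, $U^H(\varphi)$ then converges in $L^2$ to the full series (3), which we call $U(\varphi)$. In regime III the series sums to

$$U^H(\varphi)=\mathbb E_x\Big[\varphi(x(k))\exp\Big(\int_0^k h(x(t))\,dV_t-\frac12\int_0^k h(x(t))^2dt\Big)\Big],\qquad h(z)=z\mathbf 1\{|z|\le H\}.$$

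As in (5), this converges in $L^1$ to the same expression with $h(z)=z$, which we again call $U(\varphi)$. It is the unnormalized filter of the stated linear model. In both regimes, (5) now gives $U_n(\varphi)\Rightarrow U(\varphi)$, jointly for finitely many $\varphi$.

**Step 5: Change of measure.** The variables $U_n(1)\ge0$ and $U(1)>0$ all have mean one, so the $U_n(1)$ are uniformly integrable. For bounded continuous $F$,

$$\mathbb E_{Q_n}\Big[U_n(1)\,F\Big(\frac{U_n(\varphi_1)}{U_n(1)},\dots,\frac{U_n(\varphi_j)}{U_n(1)}\Big)\Big]$$

therefore converges to the same expression with $U$. These are expectations under the true observation laws. Since $\varphi_1,\dots,\varphi_j$ are arbitrary bounded continuous functions, the posteriors converge in law. □

### A.5 The limiting filter: proof of Theorem 4

For a function $z$, write $zK(x)=\int z(y)K(y,x)\,dy$. By the Cameron–Martin theorem, weighting by $\Lambda(y)$ moves the peak of the drift of $\log\Lambda$ from $0$ to $y$:

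$$\mathbb E\big[\Lambda(y)\,F\big(\Lambda(y+\cdot)/\Lambda(y)\big)\big]=\mathbb E F(\Lambda). \tag{8}$$

This is the identity behind the stationary process of Brown & Resnick (1977). The key step is the following lemma.

**Lemma 2 (Size-biased invariance).** *Let $u=\Lambda K$, with $B$ independent of $\xi$. For every bounded measurable $F$ on $C(\mathbb R)$,*

$$\mathbb E\big[u(0)\,F(u/u(0))\big]=\mathbb EF(\Lambda).$$

*Proof.* It suffices to treat bounded continuous $F$ that depend on finitely many coordinates. Put

$$\Psi(z)=z(0)F(z/z(0)),\qquad \mathcal E(y)=e^{B(y)-y/2},\qquad v=\mathcal EK.$$

Weighting by $\mathcal E(L)$ turns $\log\mathcal E$ into a Brownian motion plus the function

$$h_L(y)=\begin{cases}|y|/2,&y\le L,\\ L-y/2,&y\ge L.\end{cases}$$

This function has a valley at $0$ and a peak at $L$. Take $L$ so large that all coordinates of $F$ exceed $-L$. Then (F3) gives

$$\mathbb E\Big[\frac{v(L)}{v(0)}F\Big(\frac{v(L+\cdot)}{v(L)}\Big)\Big]=\mathbb E\Big[\mathcal E(L)\,F\Big(\frac{\mathcal E(L+\cdot)}{\mathcal E(L)}\Big)\Big]=\mathbb EF(\Lambda). \tag{9}$$

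The integrand on the left equals $\mathcal E(L)\cdot v(0)^{-1}\cdot\Psi\big(v(L+\cdot)/\mathcal E(L)\big)$. Absorb the factor $\mathcal E(L)$ into the measure. Let $\Theta_L$ be the spatial shift by $L$ of $\xi$ and of the increments of $B$. The left side of (9) becomes $\mathbb E[a_L\cdot(b_L\circ\Theta_L)]$, where

$$a_L=\frac1{(e^{B+h_L}K)(0)},\qquad b_L=\Psi\big(e^{B+h_L(L+\cdot)-h_L(L)}K\big).$$

As $L\to\infty$, we have $h_L(y)\to|y|/2$ and $h_L(L+y)-h_L(L)\to-|y|/2$. Both are bounded in absolute value by $|y|/2$. By dominated convergence, almost surely,

$$a_L\to a=\frac{1}{(e^{B+|\cdot|/2}K)(0)},\qquad b_L\to\Psi(u).$$

These limits also hold in $L^2$. Indeed, using Jensen's inequality for the first bound,

$$a_L\le\int_{-1}^0\frac{e^{-B(y)}}{K(y,0)}\,dy,\qquad |b_L|\le\|F\|_\infty\int e^{B(y)+|y|/2}K(y,0)\,dy.$$

Both right sides are in $L^2$ by (F2) and Minkowski's inequality.

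Shifts of white noise are mixing. Letting $L\to\infty$ in (9) therefore gives

$$\mathbb Ea\cdot\mathbb E\Psi(u)=\mathbb EF(\Lambda).$$

For $F=1$ we have $\mathbb E\Psi(u)=\int\mathbb E\Lambda(y)\,g_1(y)\,dy=1$. Hence $\mathbb Ea=1$, which proves the lemma. □

For probability measures on $\mathbb R$, define

$$D(\mu,\mu')^2=\int_0^1\|(\mu-\mu')*g_t\|_2^2\,dt.$$

The metric $D$ is bounded and translation invariant. It also metrizes weak convergence. Weak convergence implies $D$-convergence because $x\mapsto\delta_x*g$ is a bounded continuous map into $L^2([0,1]\times\mathbb R)$. Conversely, if $D(\mu_j,\mu)\to0$, then every vague limit $\mu'$ of the $\mu_j$ satisfies $\mu'*g=\mu*g$, and so equals $\mu$.

The next lemma uses the observability argument of van Handel (2009).

**Lemma 3 (Forgetting).** *For every $y$ and every prior $\nu$, $D(\pi^y_k,\pi^\nu_k)\to0$ almost surely under $P^y$.*

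*Proof.* Since $K>0$, the laws of $(x_1,\xi_1)$ under $P^y$ and $P^\nu$ are equivalent. The later transitions are the same, so the laws of the whole observation sequence are equivalent too.

By Blackwell & Dubins (1962), under such absolute continuity the two conditional laws of the future given $\xi_1,\dots,\xi_k$ merge almost surely in total variation. The conditional laws of $\xi_{k+1}$ have $Q$-densities $M^{\pi_k^y}$ and $M^{\pi_k^\nu}$, where

$$M^\mu=\iint\mu(dy)K(y,x)\,dx.$$

By (3), the first chaos of $M^\mu-M^{\mu'}$ has variance $D(\mu,\mu')^2$. By (F2), the third moments of the $M^\mu$ are uniformly bounded. Cauchy–Schwarz then gives

$$D(\mu,\mu')^2\le\mathbb E_Q(M^\mu-M^{\mu'})^2\le C\big(\mathbb E_Q|M^\mu-M^{\mu'}|\big)^{1/2}.$$

For $(\mu,\mu')=(\pi^y_k,\pi^\nu_k)$, the right side tends to zero. □

**Proof of Theorem 4.** Let $\Phi$ be a bounded measurable functional of a probability measure. Extend it to positive integrable functions by normalizing them. By shift covariance, $(\widehat\pi_k)$ is a Markov chain. If $\widehat\pi_0$ has the law of $\Pi$, then

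$$\begin{aligned}\mathbb E\Phi(\widehat\pi_1)&=\int\mathbb E\big[K(0,x)\,\Phi\big((\Lambda K)(x+\cdot)\big)\big]dx\\
&=\int\mathbb E\big[K(y,0)\,\Phi\big(\Lambda(\cdot-y)K\big)\big]dy\\
&=\int\mathbb E\big[\Lambda(y)K(y,0)\,\Phi(\Lambda K)\big]dy=\mathbb E[u(0)\Phi(u)]=\mathbb E\Phi(\Pi).\end{aligned}$$

The second line shifts the noise and sets $y=-x$. The third uses (8) and then Lemma 2. This proves invariance.

Next use $\Pi$ itself as a random prior, and draw $x_0$ from it. Since $\Lambda(0)=1$, (8) gives

$$\mathbb E\Phi(\Pi(x_0+\cdot))=\int\mathbb E\Big[\Lambda(y)\frac{\Lambda(0)}{\int\Lambda}\Phi(\Lambda(y+\cdot))\Big]dy=\int\mathbb E\Big[\frac{\Lambda(-y)}{\int\Lambda}\Phi(\Lambda)\Big]dy=\mathbb E\Phi(\Pi).$$

So $\widehat\pi^\Pi_k$ has the law of $\Pi$ for every $k$. In particular, by (F4),

$$\mathbb E\operatorname{Var}(\Pi)=\mathbb E\Big(\int x\,\Pi(dx)-x_0\Big)^2=\mathbb E\Big(\int x\,\Pi(dx)\Big)^2=16\zeta(3). \tag{10}$$

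Under any prior $\nu$, the measure $\pi_k^{x_0}(x_k+\cdot)$ has the law of $\widehat\pi^0_k$ under $P^0$. By Lemma 3, its $D$-distance to $\widehat\pi_k^\nu$ tends to zero. Applied with $\nu=\Pi$, this gives $\widehat\pi^0_k\Rightarrow\Pi$. Applied with a general $\nu$, it then gives $\widehat\pi^\nu_k\Rightarrow\Pi$.

Finally, revealing $x_0$ can only reduce the error, so $\mathbb E\operatorname{Var}(\pi_k^0)\le\mathbb E\operatorname{Var}(\pi_k^\Pi)=16\zeta(3)$. Lower semicontinuity of the variance gives the matching lower limit. □

### A.6 Proofs of Theorems 1 and 2

Let $\pi_{n,i}$ be the conditional law of $X_i/\ell$ given $Y_1,\dots,Y_i$. Let $\phi(x)$ be either $x\in\mathbb R$ or $\delta_x*g\in L^2([0,1]\times\mathbb R)$. Define the translation-invariant functional

$$\mathcal V(\mu)=\frac12\iint\|\phi(x)-\phi(x')\|^2\mu(dx)\mu(dx'),\qquad v_i=\mathbb E\,\mathcal V(\pi_{n,i}).$$

For the first choice, $\mathcal V$ is the variance and $R_n=\ell^2v_n+1/n$. For the second, $\mathcal V$ is bounded and continuous.

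**Step 1: Monotonicity.** Let $\pi^{(j)}_{n,i}$ be the posterior when $X_j$ is also revealed, with $j<i$. Up to a translation, it has the law of $\pi_{n,i-j}$. By orthogonality of conditional expectations,

$$v_i-v_{i-j}=\mathbb E\big\|\pi^{(j)}_{n,i}(\phi)-\pi_{n,i}(\phi)\big\|^2\ge0. \tag{11}$$

For fixed $k$ and large $n$, it follows that

$$v_{kN}\le v_n\le v_{n+kN}. \tag{12}$$

**Step 2: Limits of the two ends.** Assume regime II or III. In regime III, let $\pi^\nu_k$ denote the limit in Proposition 2. By that proposition, $\pi_{n,kN}\Rightarrow\pi_k^0$.

Let $\nu_n$ be the conditional law of $(X_n-\widetilde X_n)/\ell$ given $Y_1,\dots,Y_n$. Proposition 1 gives $\mathbb E\int x^4\nu_n(dx)\le C$. Every subsequence therefore has a further subsequence along which $\nu_n\Rightarrow\nu$, for a random prior $\nu$ with finite fourth moment. Recenter prices at $\widetilde X_n$ and use a Skorokhod representation of this convergence. Proposition 2 then shows that the recentered $\pi_{n,n+kN}$ converges in law to $\pi_k^\nu$, for every $k$.

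Proposition 1 also gives

$$\mathbb E\iint(x-x')^4\,\pi_{n,n+kN}(dx)\,\pi_{n,n+kN}(dx')\le C, \tag{13}$$

with $C$ independent of $k$. By lower semicontinuity, $\pi^\nu_k$ satisfies the same bound. Apply lower semicontinuity on the left of (12), and the uniform integrability supplied by (13) on the right. For both choices of $\phi$, along the subsequence,

$$\mathbb E\,\mathcal V(\pi_k^0)\le\liminf_nv_n\le\limsup_nv_n\le\mathbb E\,\mathcal V(\pi_k^\nu). \tag{14}$$

**Step 3: Regime II.** By Theorem 4 and (13), both ends of (14) tend to $\mathbb E\,\mathcal V(\Pi)$ as $k\to\infty$. This limit does not depend on the subsequence, so $v_n\to\mathbb E\,\mathcal V(\Pi)$. With $\phi(x)=x$, equation (10) gives

$$R_n\sim16\zeta(3)\,\ell_n^2.$$

With the second choice of $\phi$, equation (11) gives

$$\lim_{k\to\infty}\lim_{n\to\infty}\mathbb E\,D\big(\pi^{(n-kN)}_{n,n},\pi_{n,n}\big)^2=\lim_{k\to\infty}\big(\mathbb E\,\mathcal V(\Pi)-\mathbb E\,\mathcal V(\pi^0_k)\big)=0. \tag{15}$$

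Given the information, the true state is a draw from the posterior. So Proposition 2 also shows that $\pi^{(n-kN)}_{n,n}$, recentered at the true state, converges in law to $\widehat\pi^0_k$. We know that $\widehat\pi^0_k\Rightarrow\Pi$, and $D$ is translation invariant. Hence (15) proves Theorem 2 for model (1).

Now add a drift and a compound Poisson process. The price still has stationary independent increments, so (11) and (12) hold for the bounded choice of $\phi$. Over $O(n^{3/5})$ ticks, the law of the increments is within $o(1)$ in total variation of the Brownian law. This has two consequences.

- Proposition 2 still holds, because joint laws that are close in total variation have posteriors that are close in mean total variation.
- The laws of the $\nu_n$ are still tight. Indeed, $\widetilde X_n$ reads only $O(n^{3/5})$ ticks, and the bounds of Section A.2 are uniform over the price at the start of that window, provided it lies in $[-n/2,n/2]$.

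The argument for bounded $\phi$ uses nothing else about the model. This completes the proof of Theorem 2.

**Step 4: Regime III.** Take $\phi(x)=x$. In the limiting model, the error of the best linear filter solves $P'=1-P^2$, with $P(0)$ equal to the prior variance. From a known start the model is Gaussian, so the left end of (14) equals $\tanh k$. For every finite $P(0)$ we have $P(k)\le\coth k$, which bounds the right end. Letting $k\to\infty$ gives $R_n\sim\ell_n^2$.

**Step 5: The boundaries.** Regime I was treated in Section A.3, so it remains to prove $R_n\asymp r_n$ on the two boundaries. The upper bounds follow from Proposition 1. The lower bound on the boundary of I is in Section A.3.

On the boundary of III, fix a small $t>0$. Put $m=\lceil tN\rceil$ and $\varphi_\pm(x)=\mathbf 1\{\pm x>\sqrt t\}$. Starting from $x_0=0$, we have $\mathbb E\varphi_\pm(x_m)\ge0.15$. By (5) and (7) with $H=1$,

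$$\mathbb E_{Q_n}\big|U_n(\varphi_\pm)-\mathbb E\varphi_\pm(x_m)\big|\le Ct^{1/4}.$$

Every estimate is at distance at least $\sqrt t$ from one of the two half-lines. Hence, by (11),

$$v_n\ge v_m\ge t\,\mathbb E_{Q_n}\min\{U_n(\varphi_+),U_n(\varphi_-)\}\ge t\,(0.15-Ct^{1/4}).$$

The right side is positive for small $t$. Thus $R_n\ge c\ell^2$, which completes the proof of Theorem 1. □
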